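# A SHARP k-RANK THRESHOLD FOR FINITE AMBIGUITY IN THE SYMMETRIC CANDECOMP/PARAFAC DECOMPOSITION WITH A COMPLEX CIRCULANT FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart and Favier reduced the symmetric Candecomp/PARAFAC decomposition of order $P\ge 3$ with a complex $M\times R$ circulant factor, $R\le M$, to a system of monomial equations. They showed that the system has at most $PM$ solutions under Kruskal's condition, which asks for a k-rank of about $2R/P$. We determine, for fixed $P$, how far a linear bound on finite solution sets extends. If the k-rank is at least $1+(1+\varepsilon)R/(P-1)$, the number of solutions is either infinite or $O_{P,\varepsilon}(R)$. If $R$ divides $M$ and $n\le R/P^2$ is sufficiently large, there is a factor of k-rank at least $R/(P-1)-n$ for which the number is finite and at least $2^{\Omega(n/\log\log n)}$. For square factors, the largest finite number of solutions therefore jumps from $O(M)$ to $2^{\Omega(M/\log\log M)}$ at relative k-rank $1/(P-1)$. The latter value matches Bézout's bound up to a factor $O_P(\log\log M)$ in the exponent.

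**Key words.** Candecomp/PARAFAC decomposition, circulant matrices, monomial equations, Kruskal rank, higher-order autocorrelation, sum graphs

**AMS subject classifications.** 15A69, 15B05, 11B30

## 1. Introduction

The Candecomp/PARAFAC decomposition (CPD) writes a tensor as a sum of rank-one terms. It is useful for estimating parameters because these terms are often determined by the tensor. The standard guarantee is Kruskal's condition on the k-ranks of the factors [13, 16].

When the factors are circulant, Goulart and Favier [9] showed that the Fourier transform turns the problem into a system of monomial equations. Consider a symmetric circulant-constrained CPD (CCPD) of order $P$ with factor $\mathbf C\in\mathbb C^{M\times R}$. They proved that the system has at most $PM$ solutions whenever $k_{\mathbf C}\ge 1+(2R-1)/P$.

Below this value the system may have infinitely many solutions. If it has finitely many, it still supplies a list of candidates for the factor, and the usefulness of the list depends on its length. Bézout's theorem limits the length to $P^M$. This leaves two questions. Can a finite list be much longer than $PM$? If so, how large must the k-rank be to prevent it?

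In this paper we answer both questions for symmetric CCPDs over $\mathbb C$ of any fixed order $P\ge3$. The critical k-rank is $R/(P-1)$.

* For $k_{\mathbf C}\ge1+(1+\varepsilon)R/(P-1)$, every finite solution set has $O_{P,\varepsilon}(R)$ elements (Theorem 3.7).
* For $R\mid M$ and sufficiently large $n\le R/P^2$, some factor with $k_{\mathbf C}\ge R/(P-1)-n$ gives exactly $PR\,2^m$ solutions, where $m=\Omega(n/\log\log n)$ (Theorem 3.14).

Thus for third-order tensors with a square factor, a linear bound on finite solution sets survives from relative k-rank $2/3$ down to any constant above $1/2$. At any constant below $1/2$ it fails by an almost exponential margin. The construction encodes a graph in the zero pattern of the eigenvalues, so that each nonbipartite component leaves one sign undetermined. Most of the work goes into packing many such components into few frequencies.

Section 2 recalls the model and three results on sumsets. Both theorems are proved in §3, which ends with a comparison with earlier work. Examples follow in §4 and open questions in §5.

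*Notational conventions:* Vectors, matrices and tensors are written $\mathbf c$, $\mathbf C$ and $\mathcal T$, and $\mathbf c^{\circ P}$ is the $P$-fold outer power. We put $\mathbb Z_M=\mathbb Z/M\mathbb Z$ and $\omega_M=e^{2\pi\sqrt{-1}/M}$. Intervals $[a,b]$ consist of integers. For subsets of an abelian group, $X+Y$ is the sumset, $jX$ is the $j$-fold sumset (with $0X=\{0\}$), and $H(X)=\{h:X+h=X\}$ is the stabilizer. Logarithms are natural. Throughout, $P\ge3$ and $2\le R\le M$.

## 2. Review of the symmetric CCPD

### 2.1. Basic definitions

Let $\boldsymbol\Pi$ be the cyclic downward shift on $\mathbb C^M$. A vector $\mathbf c$ generates the circulant factor $\mathbf C=[\mathbf c\ \ \boldsymbol\Pi\mathbf c\ \cdots\ \boldsymbol\Pi^{R-1}\mathbf c]$ and the tensor

$$\mathcal T(\mathbf c)=\sum_{r=0}^{R-1}(\boldsymbol\Pi^r\mathbf c)^{\circ P}.$$

The k-rank $k_{\mathbf C}$ is the largest $k\le R$ such that any $k$ columns of $\mathbf C$ are independent. With $R$ given, we study

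$$\operatorname{Sol}(\mathbf c)=\{\mathbf g\in\mathbb C^M:\mathcal T(\mathbf g)=\mathcal T(\mathbf c)\}.$$

The spectrum of $\mathbf c$ is $\hat c(s)=\sum_{j=0}^{M-1}c_j\omega_M^{-js}$, $s\in\mathbb Z_M$. Applying $\boldsymbol\Pi$ multiplies $\hat c(s)$ by $\omega_M^{-s}$. Hence $\mathbf g\in\operatorname{Sol}(\mathbf c)$ if and only if, for all $s_1,\dots,s_P\in\mathbb Z_M$,

$$\Big(\prod_{p=1}^P\hat g(s_p)-\prod_{p=1}^P\hat c(s_p)\Big)\sum_{r=0}^{R-1}\omega_M^{-r(s_1+\dots+s_P)}=0.\tag{2.1}$$

These are the monomial equations [9, (3.20)].

### 2.2. Known bounds on the number of solutions

**Theorem 2.1** ([9, Theorem 3.11]). *If $k_{\mathbf C}\ge1+(2R-1)/P$, then $|\operatorname{Sol}(\mathbf c)|\le PM$.*

We also use Bézout's bound: if a system of equations of degree at most $P$ in $j$ complex unknowns has finitely many solutions, it has at most $P^j$.

### 2.3. Results on sumsets

**Theorem 2.2** (Kneser; see [17, Ch. 5]). *Finite nonempty subsets of an abelian group satisfy $|X+Y|\ge|X|+|Y|-|H(X+Y)|$.*

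**Theorem 2.3** (arithmetic removal [10]). *For every $\rho>0$ there is $\delta>0$ with the following property. Let $X,Y,Z$ be subsets, and $\tau$ an element, of an abelian group of order $R$. If $x+y+z=\tau$ has at most $\delta R^2$ solutions in $X\times Y\times Z$, then all solutions can be eliminated by deleting at most $\rho R$ elements from each set.*

**Theorem 2.4** (Plünnecke–Ruzsa; see [17, Ch. 6]). *If a finite nonempty subset $A$ of an abelian group satisfies $|A-A|\le B|A|$, then $|iA-jA|\le B^{i+j}|A|$ for all $i,j\ge0$.*

## 3. The number of solutions of the monomial equations

We first express the number of solutions as the order of an abelian group. We then bound this order above the threshold, and make it large below the threshold.

### 3.1. Reduction to a square system

**Definition 3.1.** *A nonzero vector $\mathbf c$ is reducible if $R\mid M$ and $\boldsymbol\Pi^R\mathbf c=\zeta\mathbf c$ with $\zeta^P=1$.*

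When $R=M$, every nonzero vector is reducible. In general, the spectrum of a reducible vector is supported on a coset $s_0+(M/R)\mathbb Z_M$, where $Ps_0=-\tau M/R$ for an integer $\tau$. We write

$$\lambda_j=\hat c(s_0+jM/R)\quad(j\in\mathbb Z_R),\qquad S=\{j:\lambda_j\ne0\}.$$

Conversely, if $R\mid M$, every multiple $\tau$ of $P$ and every nonzero $\boldsymbol\lambda$ arise in this way.

**Lemma 3.2.** *(i) If $k_{\mathbf C}\ge2$ and $\mathbf c$ is not reducible, then $|\operatorname{Sol}(\mathbf c)|\le2P$.*

*(ii) If $\mathbf c$ is reducible and $\mathcal T(\mathbf c)\ne0$, then $\operatorname{Sol}(\mathbf c)$ is in bijection with the solutions $\boldsymbol\mu\in\mathbb C^R$ of*

$$\mu_{j_1}\cdots\mu_{j_P}=\lambda_{j_1}\cdots\lambda_{j_P}\qquad\text{whenever } j_1+\dots+j_P=\tau\text{ in }\mathbb Z_R.\tag{3.1}$$

*Proof.* Let $\mathbf g\in\operatorname{Sol}(\mathbf c)$. Put $\mathcal X=\mathbf c^{\circ P}$ and $\mathcal Y=\mathbf g^{\circ P}$, and let $U$ apply $\boldsymbol\Pi^R$ in every mode. Apply $\boldsymbol\Pi$ in every mode of the equation $\mathcal T(\mathbf g)=\mathcal T(\mathbf c)$ and subtract the original equation. The sums telescope to

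$$U\mathcal Y-\mathcal Y=U\mathcal X-\mathcal X.\tag{3.2}$$

(i) Suppose that $U\mathcal X=\mathcal X$. Then $\boldsymbol\Pi^R\mathbf c=\zeta\mathbf c$ with $\zeta^P=1$, so $\boldsymbol\Pi^{\gcd(M,R)}\mathbf c$ is proportional to $\mathbf c$. Since $k_{\mathbf C}\ge2$, this forces $\gcd(M,R)=R$, making $\mathbf c$ reducible. Therefore $U\mathcal X\ne\mathcal X$, and also $\mathcal Y\ne0$.

The $P$th powers of at most four pairwise nonproportional nonzero vectors are independent, because a product of $P$ linear forms can vanish at all but any prescribed one of the vectors. Thus the terms of (3.2) cancel within each proportionality class. If $U\mathcal X$ and $\mathcal X$ are not proportional, this gives $\mathcal Y\in\{\mathcal X,-U\mathcal X\}$. If $U\mathcal X=\xi\mathcal X$ with $\xi\neq1$, the three terms of $U\mathcal Y-\mathcal Y=(\xi-1)\mathcal X$ must be proportional, which gives $\mathcal Y=\mathcal X$. Each value of $\mathcal Y$ comes from $P$ vectors $\mathbf g$.

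(ii) Now (3.2) gives $U\mathcal Y=\mathcal Y$, so $\mathbf g$ is an eigenvector of $\boldsymbol\Pi^R$. A nonzero fiber of $\mathcal T(\mathbf c)$ lies in the eigenspace of $\mathbf c$ and in that of $\mathbf g$, so these eigenspaces coincide. Hence $\hat g$ is supported on the same coset as $\hat c$. With $\mu_j=\hat g(s_0+jM/R)$, the system (2.1) becomes (3.1). $\square$

The next lemma translates the k-rank into additive information about $S$.

**Lemma 3.3.** *Let $\mathbf c$ be reducible.*

*(i) We have $k_{\mathbf C}\le|S|$. If $S$ contains $h$ consecutive residues, then $k_{\mathbf C}\ge h$.*

*(ii) Suppose that $W\subsetneq\mathbb Z_R$ contains all but at most $t$ elements of a translate of $S$. Then $|H(W)|<(t+1)R/k_{\mathbf C}$.*

*Proof.* Put $z_j=\omega_R^{-j}$. Take the Fourier transforms of the columns of $\mathbf C$, delete the zero rows, and rescale rows and columns. This preserves the k-rank and produces the matrix $[z_j^r]_{j\in S,\,0\le r<R}$. It has $|S|$ rows. Any $h$ of its columns, restricted to $h$ consecutive values of $j$, form a nonsingular scaled Vandermonde matrix. This proves (i).

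For (ii), let $h=|H(W)|$. Since $W$ misses a coset of $H(W)$, some coset $j_0+H(W)$ meets $S$ in a set $S_0$ with $|S_0|\le t$. If $|S_0|=h$, the assertion is immediate. Otherwise, the nonzero polynomial

$$\frac{z^R-1}{z^h-z_{j_0}^h}\prod_{j\in S_0}(z-z_j)$$

has degree less than $R$ and vanishes at $z_j$ for all $j\in S$. It has at most $(R/h)(t+1)$ nonzero coefficients, and these give a dependence among the columns. Thus $k_{\mathbf C}<(R/h)(t+1)$. $\square$

Let $G$ be the abelian group with generators $e_s$, $s\in S$, and relations

$$e_{s_1}+\dots+e_{s_P}=0\qquad\text{whenever } s_1+\dots+s_P=\tau\text{ in }\mathbb Z_R,\tag{3.3}$$

and put $A=\{e_s:s\in S\}\subseteq G$.

**Lemma 3.4.** *If $(P-1)S=\mathbb Z_R$, then every solution of (3.1) has support exactly $S$. The number of solutions is $|G|$ if $G$ is finite, and is infinite otherwise.*

*Proof.* Each index $j$ occurs in an equation whose other $P-1$ indices lie in $S$. For $j\in S$ its right side is nonzero, so $\mu_j\ne0$. For $j\notin S$ its right side is zero, and so $\mu_j=0$. The assignment $e_s\mapsto\mu_s/\lambda_s$ therefore identifies the solutions with the homomorphisms from the finitely generated group $G$ to $\mathbb C^*$. $\square$

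### 3.2. A linear bound above the threshold

In this subsection, $R_0,B_1,B_2$ and $B$ depend only on $P$ and $\varepsilon$. We begin by showing that $A$ has few differences.

**Lemma 3.5.** *Let $0<\varepsilon\le1/P$. Let $\mathbf c$ be reducible, with $k_{\mathbf C}\ge(1+\varepsilon)R/(P-1)$ and $R\ge R_0$. Then $(P-1)S=\mathbb Z_R$ and $|A-A|\le B_1R$.*

*Proof.* Put $T=(P-2)S$ and $\eta=\varepsilon/2$. If $jS\ne\mathbb Z_R$, Lemma 3.3(ii) gives $|H(jS)|<P$. By repeated use of Theorem 2.2, either $T=\mathbb Z_R$ or $|T|\ge(P-2)|S|-P^2$. In both cases, for large $R$,

$$|S|+|T|\ge(1+\eta)R.\tag{3.4}$$

In particular, $(P-1)S=S+T=\mathbb Z_R$. Call $a,b\in S$ adjacent if $\tau-a-b\in T$, allowing loops. By (3.4), every vertex has at least $\eta R$ neighbors.

*Step 1: expansion.* Let $\rho=\eta/(2P+8)$, and take $\delta\le\eta/2$ from Theorem 2.3. We claim that $X\times Y$ contains more than $\delta R^2$ adjacent pairs whenever

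$$X,Y\subseteq S,\qquad |X|,|Y|\ge\eta R/2,\qquad|X|+|Y|\ge|S|-\eta R/2.$$

Suppose not. Deleting at most $\rho R$ elements from each of $X,Y,T$ then leaves nonempty sets $X',Y',T'$ such that $W=X'+T'$ is disjoint from $\tau-Y'$. Since $T$ contains a translate of $S$, Lemma 3.3(ii) gives $|H(W)|<(P-1)(\rho R+1)\le P\rho R$ for large $R$. Theorem 2.2 and (3.4) yield the contradiction

$$R\ge|W|+|Y'|\ge|X|+|Y|+|T|-(P+3)\rho R>R.$$

*Step 2: counting walks.* Fix $a\in S$ and let $X_1$ be its neighborhood. Let $X_{i+1}$ consist of the vertices with at least $\delta R$ neighbors in $X_i$. There are at most $\delta R^2$ adjacent pairs in $X_i\times(S\setminus X_{i+1})$. By Step 1, as long as $|X_i|\ge\eta R/2$,

$$|X_{i+1}|>|X_i|+\eta R/2\qquad\text{or}\qquad|S\setminus X_{i+1}|<\eta R/2.$$

Hence the second alternative occurs for some $i\le2/\eta+1$. The degree bound then gives $X_j=S$ for all $j\ge i+2$. Put $\ell=2\lceil1/\eta\rceil+4$. By induction, each vertex of $X_j$ ends at least $(\delta R)^{j-1}$ walks of length $j$ from $a$. Thus any two vertices are joined by at least $(\delta R)^{\ell-1}$ walks of the even length $\ell$.

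*Step 3: counting differences.* For adjacent $a,b$, the relations (3.3) show that $e_a+e_b$ depends only on $a+b$. Denote it by $\psi(a+b)$. A walk $a=a_0,\dots,a_\ell=b$ is determined by $a$ and the sums $x_i=a_{i-1}+a_i$. Moreover,

$$e_a-e_b=\psi(x_1)-\psi(x_2)+\dots-\psi(x_\ell).$$

Every element of $A-A$ is therefore represented by at least $(\delta R)^{\ell-1}$ of the $R^\ell$ tuples $(x_1,\dots,x_\ell)$. Hence $|A-A|\le\delta^{1-\ell}R$. $\square$

A set with few differences can still generate a very large finite group. Here this is prevented by the shortness of the relations (3.3).

**Lemma 3.6.** *Under the hypotheses of Lemma 3.5, if $G$ is finite, then $|G|\le(P+1)^{B_2}PR$.*

*Proof.* The rule $\pi(e_s)=Ps-\tau$ defines a homomorphism $\pi:G\to\mathbb Z_{PR}$. It separates the generators, so $|A|=|S|\ge R/P$. For $j\ge P-1$ we have $\pi(jA)=-j\tau+P\mathbb Z_{PR}$. Hence $Q=\pi(G)$ has between $R$ and $PR$ elements, each lying in $\pi(jA)$ for some $j\le2P$.

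Consider the digraph on $Q$ with an arc labeled $e$ from $x$ to $x+\pi(e)$, for each $e\in A$. Choose a tree of shortest paths from $0$. Let $\sigma(x)\in G$ be the sum of the at most $2P$ labels on the tree path to $x$. Put

$$\kappa(x,e)=\sigma(x)+e-\sigma(x+\pi(e))\in\ker\pi.$$

This vanishes on the arcs of the tree. Let $E$ be the set of all values of $\kappa$, and let $K$ be the subgroup that $E$ generates. The set $K+\sigma(Q)$ is invariant under adding or subtracting elements of $A$, so it equals $G$. Thus $|G|\le PR\,|K|$.

The elements $z+\sigma(y)$, with $z\in E$ and $y\in Q$, are distinct. They lie in the sets $iA-jA$ with $i,j\le4P+1$. Lemma 3.5 and Theorem 2.4 give $|E||Q|\le B_2R$, and so $|E|\le B_2$.

Let $K'$ be the abelian group with generators $[z]$, $z\in E$, subject to those relations $\sum n_z[z]=0$ for which $\sum n_zz=0$ in $K$ and $\sum|n_z|\le P+1$. In particular $[0]=0$. We claim that $K'\cong K$. Let $e\in A$ act on $K'\times Q$ by the permutation

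$$(y,x)\longmapsto\big(y+[\kappa(x,e)],\ x+\pi(e)\big).$$

Along any walk in the digraph, the sum of the values of $\kappa$ telescopes. Consequently these permutations commute, by relations of length four in $K'$. They also satisfy (3.3), by relations of length $P$. They therefore define an action of $G$.

Under this action, $\sigma(x)$ sends $(y,0)$ to $(y,x)$. It follows that each $z\in E$ sends $(y,0)$ to $(y+[z],0)$. Every relation among the elements of $E$ thus holds in $K'$, which proves the claim.

If $G$ is finite, so is $K'$, and we can choose $|E|$ linearly independent defining relations. The order of $K'$ is at most the absolute value of their determinant. By Hadamard's inequality, this is at most $(P+1)^{|E|}$. $\square$

**Theorem 3.7.** *For every $P\ge3$ and $\varepsilon>0$ there is $B$ such that, for all $2\le R\le M$ and all $\mathbf c\in\mathbb C^M$ with*

$$k_{\mathbf C}\ge1+\frac{(1+\varepsilon)R}{P-1},$$

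*the set $\operatorname{Sol}(\mathbf c)$ is infinite or has at most $BR$ elements.*

*Proof.* We may take $\varepsilon\le1/P$ and assume that $\operatorname{Sol}(\mathbf c)$ is finite. Then $\mathcal T(\mathbf c)\ne0$, since otherwise every multiple of $\mathbf c$ would be a solution. By Lemma 3.2, it suffices to count the solutions of (3.1) for reducible $\mathbf c$. If $R<R_0$, there are at most $P^{R_0}$. If $R\ge R_0$, apply Lemmas 3.4–3.6. $\square$

### 3.3. Almost exponentially many solutions below the threshold

#### 3.3.1. Encoding a graph in the spectrum

**Definition 3.8.** *Let $F\subseteq[0,w]$ and $D\subseteq F+F$. The sum graph $(F,D)$, of width $w$, has vertex set $F$ and joins $a$ to $b$ when $a+b\in D$. Loops are allowed. We call the graph odd if each of its components contains a closed walk of odd length.*

**Proposition 3.9.** *Let $(F,D)$ be an odd sum graph of width $w$ with $m$ components. Let $v>2w$ be a multiple of $P$, and let $R\ge15P^2v$ divide $M$. Then some $\mathbf c\in\mathbb C^M$ with spectrum in $\{0,1\}^M$ satisfies*

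$$k_{\mathbf C}\ge\frac R{P-1}-15v,\qquad|\operatorname{Sol}(\mathbf c)|=PR\,2^m.$$

*Proof.* Put $\tau=18v$, $\alpha=15v$ and $\beta=\lfloor(R+13v)/(P-1)\rfloor$. The hypotheses give

$$R+12v\le(P-1)\beta\le R+13v,\qquad P\alpha\le\beta\le R-P\alpha.\tag{3.5}$$

Define subsets of $[0,R-1]$ by

$$Z=\{9v\}\cup(10v-D)\cup\big([12v,\beta]\setminus(14v-F)\big),\qquad S=\{0\}\cup(4v+F)\cup Z.$$

Let $\mathbf c$ be the reducible vector with parameter $\tau$ for which $\boldsymbol\lambda$ is the indicator of $S$. Since $Z$ contains $J=[\alpha,\beta]$, Lemma 3.3(i) gives the bound on $k_{\mathbf C}$.

*Step 1: the equations supported on $S$.* By (3.5), a $P$-tuple from $S$ with sum congruent to $\tau$ has integer sum $\tau$ or $R+\tau$. If the sum is $R+\tau$, every entry is at least $R+\tau-(P-1)\beta\ge5v$, and so lies in $Z$. Up to order, the tuples with sum $\tau$ are exactly

$$(18v,0,\dots,0),\qquad(9v,9v,0,\dots,0),\tag{3.6}$$

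$$(4v+a,\ 4v+b,\ 10v-a-b,\ 0,\dots,0),\qquad a,b\in F,\ a+b\in D.\tag{3.7}$$

To see this, let $j$ be the number of entries from $4v+F$, and note that $\min Z=9v$.

* With no entry from $Z$, the sum is at most $16v+4w<\tau$ if $j\le4$, and at least $20v$ if $j\ge5$.
* With one entry from $Z$, we need $j\le2$. The case $j=1$ is impossible because $Z$ misses $14v-F$. The cases $j=0$ and $j=2$ give the first tuple of (3.6) and the tuples (3.7).
* With two or more entries from $Z$, we obtain the second tuple of (3.6).

*Step 2: the support is determined.* By (3.5),

$$R+\tau-x\in(P-1)J\qquad\text{for } 6v\le x\le R+\tau-P\alpha.\tag{3.8}$$

Every other residue has a representative $x$ with $\tau-P\alpha<x<6v$, and then $12v<\tau-x<\beta$. If $x\notin4v+F$, it follows that $\tau-x\in Z\subseteq(P-1)S$. If $x\in4v+F$, then $\tau-x\in(P-1)S$ by (3.7), because every vertex has a neighbor. Thus $(P-1)S=\mathbb Z_R$. Also $\mathcal T(\mathbf c)\neq0$ by (3.6). By Lemmas 3.2(ii) and 3.4, it remains to count the maps $\mu:S\to\mathbb C^*$ whose product over each tuple of Step 1 is one.

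*Step 3: solving the equations.* By (3.5), both $R+\tau-(\alpha+\beta)$ and $R+\tau-(\alpha+\beta+1)$ lie in $(P-2)J$. Hence $\mu_x\mu_y$ is constant over the pairs in $J$ with $x+y=\alpha+\beta$, and likewise over those with $x+y=\alpha+\beta+1$. For $\alpha\le x\le\beta-2$ and $y=\alpha+\beta-1-x$, this gives

$$\frac{\mu_{x+1}}{\mu_x}=\frac{\mu_{y+1}}{\mu_y}=\frac{\mu_{x+2}}{\mu_{x+1}}.$$

So $\mu_x=ut^x$ on $J$ for some $u,t\in\mathbb C^*$. Applying (3.8) to $x\in J$ gives $u^Pt^{R+\tau}=1$. Applying it to the other elements of $Z$ gives $\mu_x=ut^x$ on all of $Z$. The two tuples (3.6) now yield

$$\mu_0^{P-1}ut^\tau=1,\qquad\mu_0^{P-2}u^2t^\tau=1.$$

Hence $\mu_0=u$, $u^Pt^\tau=1$ and $t^R=1$. There are $PR$ such pairs $(u,t)$, and each satisfies all the equations supported on $\{0\}\cup Z$.

Finally, write $\mu_{4v+a}=ut^{4v+a}\nu_a$ for $a\in F$. The tuples (3.7) say precisely that $\nu_a\nu_b=1$ on every edge. On a component with an odd closed walk, this forces $\nu$ to be identically $1$ or identically $-1$. The signs on the $m$ components are independent. $\square$

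#### 3.3.2. Sum graphs with many odd components

An edge with sum zero joins $x$ to $-x$. We obtain an odd cycle by also moving from $x$ to $-x$ along a path of even length. These paths must be short, and paths with different starting points must not be adjacent. The following lemma lets us use many different displacements while detecting a wrong one with only sixteen colors.

**Lemma 3.10.** *For all large $N$ there are a set $\Delta\subseteq\mathbb Z_N$ with $|\Delta|\ge N^{1/(16\log\log N)}$ and maps $\chi_d:\mathbb Z_N\to\mathbb Z_{16}$, $d\in\Delta$, such that*

$$\chi_d(x+d'-d)\ne\chi_d(x)\qquad\text{for all } x\in\mathbb Z_N\text{ and distinct } d,d'\in\Delta.$$

*Proof.* Let $h$ be the largest integer with $(2h)^h\le N$, and put $q=2h$. For large $N$ we have $h\ge\log N/(2\log\log N)\ge9$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ contains at most a fraction $e^{-h/8}$ of $\{0,1\}^h$. Greedy selection therefore gives at least $e^{h/8}$ words at mutual distance at least $h/4$. Let $\Delta$ consist of the numbers $d=\sum_{i=0}^{h-1}u_iq^i$ for these words $\mathbf u$.

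Fix $\mathbf u$, and put $\theta=\sum_{j=0}^{h-1}(1-2u_j)q^{-j-1}$. Modulo one, $\theta q^i$ is within $1/(q(q-1))$ of $(1-2u_i)/q$. So for another word $\mathbf u'$, the number $\theta(d'-d)$ is, modulo one, within $1/(2(q-1))$ of

$$\frac1q\sum_i(u_i'-u_i)(1-2u_i)=\frac{\operatorname{dist}(\mathbf u,\mathbf u')}{2h},$$

which lies between $1/8$ and $1/2$. Let $\theta'$ be a multiple of $1/N$ nearest to $\theta$. Since $|d'-d|\le N/(q-1)$, replacing $\theta$ by $\theta'$ adds an error of at most $1/(2(q-1))$. Thus $\theta'(d'-d)$ is at distance at least $1/16$ from the integers. Take $\chi_d(x)=\lfloor16\theta'x\rfloor\bmod16$. $\square$

**Definition 3.11.** *Let $V=\mathbb Z_N^4$ and $E\subseteq V$. A permutation $\varphi$ of $V$ is $E$-guarded if $\varphi(x)-x\in E$ for all $x$, and there is a coloring $\chi:V\to\mathbb Z_{16}$ such that*

$$\varphi(y)-x\in E\ \text{ and }\ \chi(x)=\chi(y)\quad\Longrightarrow\quad x=y.$$

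**Lemma 3.12.** *Let $N$ be large and $\ell=\lceil32\log\log N\rceil$. The map $x\mapsto-x$ on $V$ is a composition of $24$ phases, where phase $f$ consists of $\ell$ permutations guarded by a common set $E_f$.*

*Proof.* The successive updates $x_1\leftarrow x_1+x_2$, $x_2\leftarrow x_2-x_1$, $x_1\leftarrow x_1+x_2$ send $(x_1,x_2)$ to $(x_2,-x_1)$. Doing this twice, and likewise for $(x_3,x_4)$, negates $x$ with twelve shears. It suffices to realize one shear $x_1\leftarrow x_1+sx_2$, $s=\pm1$, in two phases, since the others differ only in the numbering of the coordinates.

Put $b=\lceil N^{1/\ell}\rceil$. Write the least nonnegative representative of $x_2$ as $\sum_{i<\ell}z_i(x_2)b^i$, with digits $0\le z_i(x_2)<b$. For large $N$ we have $b\ell\le|\Delta|$. We can therefore choose distinct tags $d(i,z)\in\Delta$ for $0\le i<\ell$ and $0\le z<b$. The two phases consist of the maps

$$x\mapsto x+\big(sz_i(x_2)b^i,\ 0,\ d(i,z_i(x_2)),\ 0\big),\qquad0\le i<\ell,$$

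$$x\mapsto x-\big(0,\ 0,\ d(i,z_i(x_2)),\ 0\big),\qquad0\le i<\ell.$$

They are permutations because they leave $x_2$ unchanged. The first phase performs the shear and disturbs $x_3$, and the second restores $x_3$. The corresponding sets $E$ are $\{(szb^i,0,d(i,z),0)\}$ and $\{(0,0,-d(i,z),0)\}$, taken over all $i$ and $z$. In either set, an element is determined by its tag.

For the $i$th map $\varphi$ of either phase, use the coloring $\chi(x)=\chi_{d(i,z_i(x_2))}(x_3)$. Suppose that $\varphi(y)-x$ is the element of $E$ with tag $d'$. Then $x_2=y_2$, so $x$ and $y$ have the same tag $d=d(i,z_i(x_2))$. Also $y_3-x_3=\pm(d'-d)$. If $\chi(x)=\chi(y)$, Lemma 3.10 gives $d'=d$. Hence $\varphi(y)-x=\varphi(y)-y$, and $x=y$. $\square$

**Proposition 3.13.** *There is an absolute constant $\gamma_0>0$ such that, for all large $w$, some odd sum graph of width $w$ has at least $\gamma_0w/\log\log w$ components.*

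*Proof.* Let $\varphi_0,\dots,\varphi_{L-1}$, with $L=24\ell$, be the permutations of Lemma 3.12 in order. Let $\chi^{(t)}$ be the coloring and $f(t)\in[1,24]$ the phase of $\varphi_t$. For $x\in V$, put $x^0=x$ and $x^{t+1}=\varphi_t(x^t)$, so that $x^L=-x$. In the group $V\times\mathbb Z_{16}\times\mathbb Z\times\mathbb Z$, define

$$\begin{aligned}
a_t(x)&=\big(x^t,\ \chi^{(t)}(x^t),\ t,\ 24+f(t)\big),&&0\le t<L,\\
b_t(x)&=\big(-x^{t+1},\ -\chi^{(t)}(x^t),\ -t,\ 0\big),&&0\le t<L,\\
a_L(x)&=\big(x^L,\ 0,\ L,\ 100\big).
\end{aligned}$$

These points are distinct. Let $F_0$ be the set of all of them. For each $x$, consider the cycle $a_0(x),b_0(x),a_1(x),\dots,b_{L-1}(x),a_L(x)$, of odd length $2L+1$. Let $D_0$ be the set of sums along the edges of all these cycles. The sums have three forms:

1. $a_t(x)+b_t(x)=(-e,0,0,24+f(t))$, with $e\in E_{f(t)}$;
2. $b_t(x)+a_{t+1}(x)=(0,*,1,j)$, with $j\in[25,48]\cup\{100\}$;
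3. $a_L(x)+a_0(x)=(0,*,L,125)$.

We claim that two points of $F_0$ with sum in $D_0$ lie on the same cycle. The last coordinate of a sum of two $b$-points is $0$. For an $a$-point and a $b$-point it lies in $[25,48]\cup\{100\}$. For two $a$-points it lies in $[50,96]\cup[125,148]\cup\{200\}$.

A sum of form 1 must therefore be $a_t(x)+b_s(y)$ with $t<L$. The third coordinate gives $s=t$, and the fourth identifies the phase as $f(t)$. The first two then give $\varphi_t(y^t)-x^t\in E_{f(t)}$ and $\chi^{(t)}(x^t)=\chi^{(t)}(y^t)$. Since $\varphi_t$ is guarded, $x^t=y^t$, and so $x=y$.

A sum of form 2 must be $a_t(x)+b_s(y)$ with $t=s+1$. Its first coordinate is $x^t-y^t=0$, so $x=y$. A sum of form 3 must be $a_L(x)+a_t(y)$ with $t=0$. Its first coordinate is $-x+y=0$. This proves the claim. The graph defined by $(F_0,D_0)$ thus has exactly $N^4$ components, each containing an odd cycle.

To pass to the integers, replace residues by their least nonnegative representatives and add $L$ to the third coordinate. Read the resulting seven entries as the digits of an integer $\iota(p)$ with radices $2N,2N,2N,2N,32,4L+1,201$. No carry occurs when two such integers are added, so $\iota(p)+\iota(p')$ determines $p+p'$. Hence

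$$F=\iota(F_0),\qquad D=\{\iota(p)+\iota(p'):p,p'\in F_0,\ p+p'\in D_0\}$$

define an isomorphic sum graph. Its width is at most $B_0N^4\log\log N$ for an absolute constant $B_0$. Choosing $N=\lfloor(w/(B_0\log\log w))^{1/4}\rfloor$ completes the proof. $\square$

**Theorem 3.14.** *There is an absolute constant $\gamma>0$, and for each $P\ge3$ an integer $n_0(P)$, with the following property. Whenever $R\mid M$ and $n_0(P)\le n\le R/P^2$, some $\mathbf c\in\mathbb C^M$ with spectrum in $\{0,1\}^M$ satisfies*

$$k_{\mathbf C}\ge\frac R{P-1}-n,\qquad|\operatorname{Sol}(\mathbf c)|=PR\,2^m,\qquad m\ge\frac{\gamma n}{\log\log n}.$$

*Proof.* Put $v=P\lfloor n/(15P)\rfloor$ and $w=\lfloor v/3\rfloor$. For large $n$ we have $w\ge n/100$, $v>2w$, $15v\le n$ and $R\ge15P^2v$. Apply Proposition 3.9 to the graph of Proposition 3.13. $\square$

**Corollary 3.15.** *Fix $P\ge3$ and $0<\rho\le1$. Let $\Phi_\rho(M)$ be the largest finite value of $|\operatorname{Sol}(\mathbf c)|$ over square factors with $k_{\mathbf C}\ge\rho M$. As $M\to\infty$,*

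$$\begin{aligned}
\Phi_\rho(M)&=O(M)&&\text{if }\rho>1/(P-1),\\
2^{\Omega(M/\log\log M)}\le\Phi_\rho(M)&\le P^M&&\text{if }\rho<1/(P-1),
\end{aligned}$$

*with implied constants depending on $P$ and $\rho$.*

*Proof.* Use Theorem 3.7 for the first line. For the second, use Bézout's bound and Theorem 3.14 with $n$ a small constant multiple of $M$. $\square$

**Remark 3.16.** At most $PR$ generating vectors give the same collection of rank-one terms. Theorem 3.14 therefore yields at least $2^m$ decompositions that are not related by permutation and scaling. Taking $n=\lceil\log^2R\rceil$ shows that their number can be superpolynomial in $R$ at a k-rank within $\lceil\log^2R\rceil$ of the threshold. The hypothesis $R\mid M$ cannot be dropped, by Lemma 3.2(i).

### 3.4. Comparison with existing results

The closest earlier result is Theorem 2.1. In its range it gives more than Theorem 3.7, namely finiteness and an explicit constant. Criteria such as those of Domanov and De Lathauwer [7] and Lovitz and Petrov [14] certify uniqueness beyond Kruskal's condition. Our theorems count the decompositions without assuming uniqueness. Numbers of decompositions have been computed for generic data, as in [4], whereas the examples here are highly nongeneric.

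For $R=M$, the tensor $\mathcal T(\mathbf c)$ is the $P$th-order cyclic autocorrelation of $\mathbf c$, without conjugation. Adler and Konheim [1], Grünbaum and Moore [11], Keleti and Kolountzakis [12], and Agulnick and Busick-Warner [2] study when autocorrelations determine a real, rational or binary signal up to a shift. The last three works also give signals that are not so determined. We know of no earlier threshold for the size of a finite ambiguity, and of no earlier lower bound comparable to Theorem 3.14.

Several ingredients adapt known ideas. Lemma 3.4 is the usual passage from autocorrelations to partial characters [1, 12], and $G$ is an analogue of the universal ambient group of [17, Ch. 5]. Lemma 3.3(ii) is related to the equidistribution conditions of Alexeev, Cahill and Mixon [3, Theorems 8 and 9]. The walk count in Lemma 3.5 follows proofs of the Balog–Szemerédi–Gowers theorem [17, Ch. 6], and Lemma 3.6 uses Reidemeister–Schreier rewriting.

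Lemma 3.10 is a cyclic version of the code-based construction of large induced matchings by Fischer et al. [8]. Borrowing and restoring a coordinate, as in Lemma 3.12, is the idea of catalytic computation [5]. Pyne, Sheffield and Wang [15] connected that idea with induced matchings.

## 4. Illustrative examples

**Example 4.1.** The infinite alternative in Theorem 3.7 can occur as soon as Kruskal's condition fails. Let $R=M$ be coprime to $P$, and choose $a$ with $Pa\equiv1\pmod M$. Let $k=1+\lfloor(2M-2)/P\rfloor$, the largest value not covered by Theorem 2.1. Take $\hat c$ to be the indicator of $\{a,\dots,a+k-1\}$, so that $k_{\mathbf C}=k$.

A tuple $(a+i_1,\dots,a+i_P)$ from this set has sum zero modulo $M$ only when $i_1+\dots+i_P=M-1$. Hence $\hat g(a+i)=t^{Pi-M+1}$, with $\hat g=0$ elsewhere, solves (2.1) for every $t\in\mathbb C^*$. This is a circulant instance of the known sharpness of Kruskal's inequality [6].

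**Example 4.2.** Let $P=3$, $M=R=405$ and $v=3$. The sets $F=\{0,1\}$ and $D=\{0,2\}$ define a graph consisting of two loops. Proposition 3.9, with $s_0=-18$, gives the spectral support

$$\{-18,-6,-5,9,10,12\}\cup\big([18,204]\setminus\{23,24\}\big).$$

The only equations with nonzero right side that involve the frequencies $-6$ and $-5$ are

$$\hat g(-6)^2\hat g(12)=1,\qquad\hat g(-5)^2\hat g(10)=1.$$

The zeros at $23$ and $24$ leave the two signs undetermined, and the zero at $11$ makes them independent. There are exactly $4\cdot3\cdot405=4860$ solutions.

## 5. Concluding remarks

For complex symmetric CCPDs of fixed order, we have shown that the linear bound of [9] extends, up to a constant and for finite solution sets, to every relative k-rank above $1/(P-1)$. It extends to no smaller relative k-rank. Below that value, square factors can have a finite but almost exponential number of solutions.

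Two quantitative questions remain. We do not know whether the factor $\log\log M$ in Corollary 3.15 can be removed. In our construction it is the length of the odd cycles. We also do not know whether $B$ in Theorem 3.7 must grow as $\varepsilon\to0$, and the value given by the proof is very large. The corresponding thresholds for real factors and for nonsymmetric CCPDs are not determined here.
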